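# A short complexity proof for a kernel-function interior-point method for second-order cone optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the iteration bound of Choi and Lee for their large-update primal-dual interior-point method for second-order cone optimization, with the same algorithm, default step size and constants. For $N\ge2$ cones, a fixed update parameter, a threshold $1\le\tau=O(N)$, a strictly feasible start within that threshold and an accuracy $0<\epsilon\le1$, the bound is $O\big(q\sqrt N(\log N)^{\frac{q+1}{q}}\log\frac N\epsilon\big)$, uniformly in the kernel parameter $q\ge1$. The proof locates the eigenvalues of the new scaled iterate by an arithmetic-geometric mean inequality and then applies Taylor's formula in one real variable. It uses neither exponential convexity of the kernel nor derivatives of spectral functions.

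## 1. Introduction

A primal-dual interior-point method (IPM) repeatedly multiplies a barrier parameter by $1-\theta$ and then returns to a neighborhood of the central path by damped Newton-type steps. It is a large-update method if $\theta$ does not depend on the size of the problem. Peng, Roos and Terlaky ([10]) improved the iteration bounds of such methods, including those for second-order cone optimization (SOCO), by replacing the logarithmic barrier with self-regular functions. Bai, El Ghami and Roos ([1]) simplified the analysis for linear optimization by means of eligible kernel functions. Their scheme was carried over to SOCO in [2] and to symmetric cones in [13].

Choi and Lee ([4]) studied the method for SOCO based on the kernel (2.3) below, which they attribute to Amini and Peyghami. Their main result ([4, Theorem 3.8]) is an explicit iteration bound, from which they derive the complexity
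$$O\Big(q\sqrt N(\log N)^{\frac{q+1}{q}}\log\frac N\epsilon\Big).$$
See [5] for their later work on symmetric cones.

The main difficulty is to estimate the proximity function $\Psi$ after a step, because the scaled iterate $v_+$ depends nonlinearly on the step size $\alpha$. The established route ([2, 4, 10, 13]) has three stages.

1. Exponential convexity of the kernel and a multiplicative comparison of eigenvalues give $\Psi(v_+)\le\frac12\big(\Psi(v+\alpha d_x)+\Psi(v+\alpha d_s)\big)$.
2. The right-hand side is differentiated twice, taking account of the moving spectral decompositions.
3. The resulting differential inequality is integrated and analyzed to find an admissible step size.

The aim of this paper is to prove the theorem of [4] without these stages. We compare $v_+$ directly with $v+\frac\alpha2(d_x+d_s)$, whose eigenvalues are explicit. The eigenvalues of $v_+$ are no larger than these, and the total loss in their squares is known exactly. One scalar Taylor estimate then gives the required decrease (Proposition 3.3).

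The eigenvalue inequality is the $2\times2$ case of an inequality of Bhatia and Kittaneh ([3]), and we prove it in a few lines (Lemma 2.2). Describing a step by $d_x+d_s$ and measuring its error by $d_x-d_s$ is familiar from $v$-space analyses; see [6, 7] for linear and [11] for semidefinite optimization. Our contribution is to combine these two ideas into a descent estimate for kernel functions, a use we have not found in the literature. The remaining scalar estimates and the final count are short forms of arguments from [1, 4, 10], and all are proved here. The analysis takes from the literature only the Nesterov-Todd scaling, which is part of the definition of the algorithm.

We now state the problem. Write $z\in\mathbb R^{n_j}$ as $z=(z_1,\bar z)$ with $z_1\in\mathbb R$, and let
$$K^j=\{z\in\mathbb R^{n_j}: z_1\ge\|\bar z\|\},\qquad K=K^1\times\dots\times K^N\subset\mathbb R^n .$$
The interiors are $K^j_+$ and $K_+$, the $j$-th block of $x\in\mathbb R^n$ is $x^j$, and all norms are Euclidean. For $A\in\mathbb R^{m\times n}$ of rank $m$, the primal and dual problems are
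$$\min\{c^Tx: Ax=b,\ x\in K\},\qquad \max\{b^Ty: A^Ty+s=c,\ s\in K\}.$$
A feasible triple $(x,y,s)$ is *strictly feasible* if $x,s\in K_+$. We assume that such a triple exists.

## 2. Proximity function and search direction

The eigenvalues and the determinant of $z\in\mathbb R^{n_j}$ are
$$\lambda_{\max}(z)=z_1+\|\bar z\|,\qquad\lambda_{\min}(z)=z_1-\|\bar z\|,\qquad\det z=\lambda_{\max}(z)\lambda_{\min}(z).$$
These formulas give
$$\lambda_{\max}(z)^2+\lambda_{\min}(z)^2=2\|z\|^2,\qquad \lambda_{\min}(z+d)\ge\lambda_{\min}(z)-\sqrt2\,\|d\|. \tag{2.1}$$
For a real function $f$, put
$$f(z)=\Big(\frac{f(\lambda_{\max}(z))+f(\lambda_{\min}(z))}2,\ \frac{f(\lambda_{\max}(z))-f(\lambda_{\min}(z))}2\,\frac{\bar z}{\|\bar z\|}\Big),$$
with second component $0$ if $\bar z=0$. This expression is linear in $f$ and equals $z$ when $f(t)=t$. Its eigenvalues are $f(\lambda_{\max}(z))$ and $f(\lambda_{\min}(z))$, in some order. Functions act on $\mathbb R^n$ block by block, and a vector in $\mathbb R^n$ has $2N$ eigenvalues, two from each block.

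By a *scaling* we mean a symmetric invertible matrix $G=\operatorname{diag}(G_1,\dots,G_N)$ such that $G_jK^j=K^j$ and $\det(G_jz)=\kappa_j\det z$ for all $z$, with constants $\kappa_j>0$. Replacing $(x,s)$ by $(Gx,G^{-1}s)$ therefore does not change the numbers
$$(x^j)^Ts^j\quad\text{and}\quad\det x^j\,\det s^j,\qquad j=1,\dots,N. \tag{2.2}$$
For $x,s\in K_+$, the Nesterov-Todd scaling ([8, 9, 12]) is a scaling $G$, depending only on $x$ and $s$, for which $Gx=G^{-1}s$. It is denoted by $U_{NT}W_{NT}$ in [4]. Given $\mu>0$, the scaled iterate is
$$v=\frac{Gx}{\sqrt\mu}=\frac{G^{-1}s}{\sqrt\mu}\in K_+ .$$
We write $\lambda_1,\dots,\lambda_{2N}$ for its eigenvalues.

Fix $q\ge1$. The kernel function and the proximity function are
$$\psi(t)=\frac{t^2-1}2+\frac{e^{t^{-q}-1}-1}q\quad(t>0),\qquad\Psi(v)=\sum_{i=1}^{2N}\psi(\lambda_i). \tag{2.3}$$
With the decreasing function $p(t)=t^{-q-1}e^{t^{-q}-1}$, we have
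$$\psi'(t)=t-p(t),\qquad\psi''(t)=1+p(t)\big((q+1)t^{-1}+qt^{-q-1}\big). \tag{2.4}$$
Thus $\psi(1)=\psi'(1)=0$, and $\psi''$ is decreasing and greater than $1$.

The search direction is defined by
$$A\Delta x=0,\qquad A^T\Delta y+\Delta s=0,\qquad d_x+d_s=-\psi'(v), \tag{2.5}$$
where $d_x=G\Delta x/\sqrt\mu$ and $d_s=G^{-1}\Delta s/\sqrt\mu$. The system has a unique solution, in which $d_x$ and $d_s$ are the orthogonal projections of $-\psi'(v)$ onto the null space and the row space of $AG^{-1}$. Put $\sigma=\sqrt2\,\|\psi'(v)\|$. By (2.1) and orthogonality,
$$\sigma^2=\sum_{i=1}^{2N}\psi'(\lambda_i)^2=2\|d_x\|^2+2\|d_s\|^2=2\|d_x-d_s\|^2. \tag{2.6}$$

**Proposition 2.1.** *For $t>0$ we have $\frac12(t-1)^2\le\psi(t)\le\frac12\psi'(t)^2$. In particular, $\sigma\ge\sqrt{2\Psi(v)}$.*

*Proof.* Since $\psi''\ge1$, Taylor's formula at $1$ gives the lower bound. Taylor's formula at $t$ gives
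$$0=\psi(1)\ge\psi(t)+\psi'(t)(1-t)+\tfrac12(1-t)^2\ge\psi(t)-\tfrac12\psi'(t)^2.\qquad\square$$

The next lemma is the arithmetic-geometric mean inequality of [3], stated for a second-order cone.

**Lemma 2.2.** *Let $\xi,\eta,w\in K^j_+$ satisfy $\|w\|^2=\xi^T\eta$ and $(\det w)^2=\det\xi\det\eta$. Then*
$$\lambda_{\min}(w)\le\lambda_{\min}\Big(\frac{\xi+\eta}2\Big),\qquad\lambda_{\max}(w)\le\lambda_{\max}\Big(\frac{\xi+\eta}2\Big).$$

*Proof.* Embed the span of $\bar\xi$ and $\bar\eta$ linearly and isometrically in $\mathbb R^2$, and apply the map
$$(z_1,z_2,z_3)\mapsto\begin{pmatrix}z_1+z_2&z_3\\ z_3&z_1-z_2\end{pmatrix}.$$
This map is linear and preserves eigenvalues. It sends $\xi,\eta$ to positive definite matrices $X,S$ with $\operatorname{tr}(XS)=2\xi^T\eta$. Hence $M=X^{1/2}SX^{1/2}$ has trace $2\|w\|^2$ and determinant $(\det w)^2$, so its eigenvalues are $\lambda_{\min}(w)^2$ and $\lambda_{\max}(w)^2$. For every real $t$,
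$$X^{1/2}(X+S-2tI)X^{1/2}=(X-tI)^2+(M-t^2I)\succeq M-t^2I .$$
Consequently $X+S-2tI$ is positive semidefinite for $t=\lambda_{\min}(w)$, and it is not negative definite for $t=\lambda_{\max}(w)$. These are the two assertions. $\square$

## 3. The algorithm and its complexity analysis

Put $\gamma=(q+1)/q\in(1,2]$. The default step size of [4] is
$$\bar\alpha=\frac1{1+3\sigma(2q+1)(1+\log3\sigma)^\gamma}, \tag{3.1}$$
and the algorithm is as follows.

> **Primal-dual algorithm for SOCO**
>
> **Input:** $\tau\ge1$, $\epsilon>0$, $\theta\in(0,1)$, $\mu=1$, and a strictly feasible $(x,y,s)$ with $\Psi(v)\le\tau$.
>
> **While** $N\mu\ge\epsilon$ (outer iteration):
> 1. Set $\mu:=(1-\theta)\mu$.
> 2. **While** $\Psi(v)\ge\tau$ (inner iteration), solve (2.5) and set $(x,y,s):=(x,y,s)+\bar\alpha(\Delta x,\Delta y,\Delta s)$.

Here $v$, $\sigma$ and $\bar\alpha$ are always computed from the current $x$, $s$ and $\mu$. We count the total number of inner iterations.

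### 3.1. The proximity function after a $\mu$-update

An update of $\mu$ multiplies $v$ by $\beta=(1-\theta)^{-1/2}$. Only the first bound below is needed for the large-update complexity. The second is the bound used in [4], and we include it to recover that paper's constants.

**Lemma 3.1.** *If $\Psi(v)\le\tau$, then $\Psi(\beta v)\le\min\{L_1,L_2\}$, where*
$$L_1=\tau+\frac{\theta(\sqrt N+\sqrt\tau)^2}{1-\theta},\qquad L_2=\frac{2(q+1)(\theta\sqrt N+\sqrt\tau)^2}{1-\theta}.$$

*Proof.* Put $r_i=\sqrt{2\psi(\lambda_i)}$. Proposition 2.1 gives $\lambda_i\le1+r_i$, and the triangle inequality gives
$$\sum_i(a+r_i)^2\le2(a\sqrt N+\sqrt\tau)^2\qquad(a\ge0).$$
The exponential term of $\psi$ is decreasing, so $\psi(\beta\lambda_i)\le\psi(\lambda_i)+\frac12(\beta^2-1)(1+r_i)^2$. Summing gives the bound $L_1$.

If $\beta\lambda_i>1$, then $\psi''\le2q+2$ on $[1,\infty)$ and $\sqrt{1-\theta}\ge1-\theta$ give
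$$\psi(\beta\lambda_i)\le(q+1)(\beta\lambda_i-1)^2\le(q+1)\beta^2(\theta+r_i)^2.$$
The last expression also bounds $\psi(\beta\lambda_i)$ if $\beta\lambda_i\le1$, since then $\psi(\beta\lambda_i)\le\psi(\lambda_i)=r_i^2/2$. Summing gives the bound $L_2$. $\square$

### 3.2. The default step size

We need an interval on which $\psi''\le1/\bar\alpha$ and which contains the eigenvalues of $v$ with a margin.

**Lemma 3.2.** *If $\sigma\ge1$, there is a number $\rho>0$ such that*
$$\bar\alpha\sigma\le\rho\le\min_i\lambda_i-\bar\alpha\sigma\qquad\text{and}\qquad\psi''\le1/\bar\alpha\ \text{ on }[\rho,\infty). \tag{3.2}$$

*Proof.* Define $\rho\in(0,1)$ by $p(\rho)=3\sigma$. Then $e^{\rho^{-q}-1}\le3\sigma$, so $\rho^{-1}\le\rho^{-q-1}\le(1+\log3\sigma)^\gamma$. By (2.4),
$$\sigma/\rho\le\psi''(\rho)\le1/\bar\alpha .$$
This gives $\bar\alpha\sigma\le\rho$ and, since $\psi''$ decreases, the bound on $\psi''$. By (2.6) and $\rho<1\le\sigma$,
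$$\psi'(\lambda_i)-\psi'(\rho)\ge-\sigma-(\rho-3\sigma)\ge\sigma .$$
Hence $\lambda_i>\rho$, and the mean value theorem gives $\sigma\le(\lambda_i-\rho)/\bar\alpha$. $\square$

### 3.3. Decrease of the proximity function in an inner iteration

Let $(x_+,y_+,s_+)$ be the result of an inner iteration from a strictly feasible triple. Let $v_+$ be its scaled iterate for the same $\mu$. The following proposition is the main step of the proof.

**Proposition 3.3.** *If $\sigma\ge1$, then $(x_+,y_+,s_+)$ is strictly feasible and*
$$\Psi(v_+)\le\Psi(v)-\frac{\bar\alpha\sigma^2}4 .$$

*Proof.* Write $\alpha=\bar\alpha$, take $\rho$ from Lemma 3.2, and put
$$\xi=v+\alpha d_x=\frac{Gx_+}{\sqrt\mu},\qquad\eta=v+\alpha d_s=\frac{G^{-1}s_+}{\sqrt\mu}.$$
By (2.1) and (2.6), all eigenvalues of $\xi$ and $\eta$ are at least $\min_i\lambda_i-\alpha\sigma\ge\rho>0$. Thus $x_+,s_+\in K_+$. The linear constraints are preserved by (2.5).

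Put $g_i=\psi'(\lambda_i)$, so that $|g_i|\le\sigma$. The midpoint $\frac12(\xi+\eta)=v-\frac\alpha2\psi'(v)$ has the eigenvalues $\lambda_i-\frac\alpha2g_i$. Both $(\xi,\eta)$ and $(v_+,v_+)$ are obtained from $(x_+,s_+)/\sqrt\mu$ by scalings, so they have the same invariants (2.2). Lemma 2.2 therefore applies in each block with $w=v_+^j$, and the eigenvalues of $v_+$ can be numbered so that
$$\lambda_i^+=\lambda_i-\frac\alpha2g_i-\delta_i,\qquad\delta_i\ge0 .$$
Now subtract the squared eigenvalues of $v_+$ from those of the midpoint. By (2.1), the equality $\|v_+\|^2=\xi^T\eta$ and (2.6),
$$\sum_i\delta_i(\delta_i+2\lambda_i^+)=2\Big\|\frac{\xi+\eta}2\Big\|^2-2\xi^T\eta=\frac12\|\xi-\eta\|^2=\frac{\alpha^2\sigma^2}4. \tag{3.3}$$
Since $\delta_i\ge0$ and $\lambda_i^+>0$ for all $i$, it follows that $\delta_i\le\alpha\sigma/2$. With (3.2) we obtain
$$\lambda_i^+\ge\lambda_i-\alpha\sigma\ge\rho\ge\alpha\sigma\ge\alpha|g_i| .$$
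In particular, $\psi''\le1/\alpha$ between $\lambda_i$ and $\lambda_i^+$. Taylor's formula gives
$$\begin{aligned}
\psi(\lambda_i^+)-\psi(\lambda_i)
&\le-g_i\Big(\frac\alpha2g_i+\delta_i\Big)+\frac1{2\alpha}\Big(\frac\alpha2g_i+\delta_i\Big)^2\\
&=-\frac{3\alpha}8g_i^2+\frac{\delta_i(\delta_i-\alpha g_i)}{2\alpha}\\
&\le-\frac{3\alpha}8g_i^2+\frac{\delta_i(\delta_i+2\lambda_i^+)}{2\alpha}.
\end{aligned}$$
Summing over $i$ and using (2.6) and (3.3), we get
$$\Psi(v_+)-\Psi(v)\le-\tfrac38\alpha\sigma^2+\tfrac18\alpha\sigma^2=-\tfrac14\alpha\sigma^2.\qquad\square$$

This argument uses no property of the kernel other than twice differentiability and (3.2).

To express the decrease in terms of $\Psi$, define for $\Psi_0\ge1$
$$C(\Psi_0)=2+6\sqrt2\,(2q+1)\Big(1+\log\big(3\sqrt{2\Psi_0}\big)\Big)^\gamma .$$

**Theorem 3.4.** *If $1\le\Psi(v)\le\Psi_0$, then the inner iteration preserves strict feasibility and*
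$$\Psi(v_+)\le\Psi(v)-\frac{\sqrt{\Psi(v)}}{C(\Psi_0)} .$$

*Proof.* Write $\Psi=\Psi(v)$. Proposition 2.1 gives $\sigma\ge\sqrt{2\Psi}>1$, so Proposition 3.3 applies. By (3.1),
$$\frac4{\bar\alpha\sigma^2}=\frac4{\sigma^2}+12(2q+1)\frac{(1+\log3\sigma)^\gamma}\sigma .$$
The right-hand side is decreasing for $\sigma\ge1$, because $\gamma\le2<1+\log3$. Replacing $\sigma$ by $\sqrt{2\Psi}$ gives
$$\frac4{\bar\alpha\sigma^2}\le\frac2\Psi+6\sqrt2\,(2q+1)\frac{\big(1+\log(3\sqrt{2\Psi})\big)^\gamma}{\sqrt\Psi}\le\frac{C(\Psi_0)}{\sqrt\Psi}.\qquad\square$$

### 3.4. The iteration bound

We can now prove [4, Theorem 3.8]. We take $\epsilon<N$, since otherwise the algorithm performs at most one outer iteration.

**Theorem 3.5.** *Let $q\ge1$, $\tau\ge1$, $0<\theta<1$ and $0<\epsilon<N$. Start the algorithm at $\mu=1$ from a strictly feasible triple with $\Psi(v)\le\tau$. Let $\Psi_0\ge1$ be any upper bound for the values of $\Psi(v)$ immediately after the $\mu$-updates; the choice $\Psi_0=\min\{L_1,L_2\}$ is always valid. Then all iterates are strictly feasible, and the total number of inner iterations is at most*
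$$2\Big(2+6\sqrt2\,(2q+1)\big(1+\log(3\sqrt2\sqrt{\Psi_0})\big)^{\frac{q+1}q}\Big)\Psi_0^{1/2}\,\Big\lceil\frac1\theta\log\frac N\epsilon\Big\rceil .$$

*Proof.* Write $C=C(\Psi_0)$. An inner loop starts with $\Psi(v)\le\Psi_0$ and continues only while $\Psi(v)\ge\tau\ge1$. By induction and Theorem 3.4, each of its steps preserves strict feasibility and satisfies
$$\Psi(v_+)\le\Psi(v)-\frac{\sqrt{\Psi(v)}}C\le\Big(\sqrt{\Psi(v)}-\frac1{2C}\Big)^2 .$$
Since $\sqrt{\Psi(v)}\ge1>1/(2C)$, each step lowers the nonnegative quantity $\sqrt{\Psi(v)}$ by at least $1/(2C)$. The inner loop therefore ends after at most $2C\sqrt{\Psi_0}$ steps.

Every outer iteration starts with $\Psi(v)\le\tau$, so Lemma 3.1 justifies the stated choice of $\Psi_0$. Finally, for $k=\lceil\theta^{-1}\log(N/\epsilon)\rceil$ we have $N(1-\theta)^k<Ne^{-\theta k}\le\epsilon$. Hence there are at most $k$ outer iterations. $\square$

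The same proof covers any line search that preserves strict feasibility and lowers $\Psi$ at least as much as the default step does.

For the large-update method, let $\theta$ be fixed, $1\le\tau=O(N)$, $N\ge2$ and $0<\epsilon\le1$. We may take $\Psi_0=L_1=O(N)$, which, unlike $L_2$, does not depend on $q$. Since $(q+1)/q\le2$, Theorem 3.5 bounds the total number of inner iterations by
$$O\Big(q\sqrt N(\log N)^{\frac{q+1}q}\log\frac N\epsilon\Big),$$
with an implied constant independent of $q\ge1$.

## References

[1] Y. Q. Bai, M. El Ghami and C. Roos, A comparative study of kernel functions for primal-dual interior-point algorithms in linear optimization, *SIAM J. Optim.* 15 (2004), 101–128.

[2] Y. Q. Bai, G. Q. Wang and C. Roos, Primal-dual interior-point algorithms for second-order cone optimization based on kernel functions, *Nonlinear Anal.* 70 (2009), 3584–3602.

[3] R. Bhatia and F. Kittaneh, On the singular values of a product of operators, *SIAM J. Matrix Anal. Appl.* 11 (1990), 272–277.

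[4] B. K. Choi and G. M. Lee, On complexity analysis of the primal-dual interior-point method for second-order cone optimization problem, *J. Korean Soc. Ind. Appl. Math.* 14 (2010), 93–111.

[5] B. K. Choi and G. M. Lee, New complexity analysis for primal-dual interior-point methods for self-scaled optimization problems, *Fixed Point Theory Appl.* (2012), Article 213.

[6] Zs. Darvay, New interior point algorithms in linear programming, *Adv. Model. Optim.* 5 (2003), 51–92.

[7] B. Jansen, C. Roos, T. Terlaky and J.-Ph. Vial, Primal-dual target-following algorithms for linear programming, *Ann. Oper. Res.* 62 (1996), 197–231.

[8] Yu. E. Nesterov and M. J. Todd, Self-scaled barriers and interior-point methods for convex programming, *Math. Oper. Res.* 22 (1997), 1–42.

[9] Yu. E. Nesterov and M. J. Todd, Primal-dual interior-point methods for self-scaled cones, *SIAM J. Optim.* 8 (1998), 324–364.

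[10] J. Peng, C. Roos and T. Terlaky, *Self-Regularity: A New Paradigm for Primal-Dual Interior-Point Algorithms*, Princeton University Press, 2002.

[11] J. F. Sturm and S. Zhang, Symmetric primal-dual path-following algorithms for semidefinite programming, *Appl. Numer. Math.* 29 (1999), 301–315.

[12] T. Tsuchiya, A convergence analysis of the scaling-invariant primal-dual path-following algorithms for second-order cone programming, *Optim. Methods Softw.* 11/12 (1999), 141–182.

[13] M. V. C. Vieira, Interior-point methods based on kernel functions for symmetric optimization, *Optim. Methods Softw.* 27 (2012), 513–537.
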